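# When Is Thresholding the Best Post-Processing? Private Sparse Covariance Matrix Estimation on the Unit Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** Private estimators of a sparse covariance matrix from unit-norm data add Gaussian noise to the sample covariance matrix and then threshold it. Every other function of the noisy matrix is equally private, and we ask when one of them is more accurate. Consider the local model with $n$ users and $s$ nonzero entries per row, and ignore logarithms. We show that thresholding is the best choice in spectral norm exactly when $s\lesssim n^{1/5}$. Beyond that point the same matrix yields error $(s/n)^{3/8}$, which extends the range of consistency from $s\ll\sqrt n$ to the optimal range $s\ll n$. Our estimator has Frobenius error $(s/n)^{1/4}$, which is minimax in high dimension. The results extend to $l_q$-sparse rows, and the upper bounds and the Frobenius rate have analogues in the central model.

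**Keywords:** differential privacy; sparse covariance matrix; post-processing; minimax rate

**MSC:** 62H12; 62C20; 68P27

## 1. Introduction

Entrywise thresholding is the standard estimator of a sparse covariance matrix. For sub-Gaussian data without privacy constraints, it is minimax optimal [1].

For sensitive data, Wang and Xu [2] and Li and Wang [3] first release the sample covariance matrix with Gaussian noise and then threshold it. To control sensitivity they bound the norm of each observation, and in [3] the assumption is $\|X\|_2=1$. This assumption has a second consequence, which their analyses do not use. The covariance matrix has trace one, so it is close to a matrix of low rank as well as sparse.

Li and Wang improve on [2] by adjusting the threshold, which costs no privacy. The same is true of any change to the second step. We therefore ask: **for which sparsity levels is thresholding the best use of the released matrix, and how much can be gained at the other levels?**

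### 1.1. Related Work and Our Contributions

Let $\lambda$ be the size of the largest noise entry and $s$ the $l_q$-sparsity of the rows. Apart from sampling terms, the bounds of [3] are $s\lambda^{1-q}$ in spectral norm and $\sqrt{ps}\,\lambda^{1-q/2}$ in Frobenius norm. For $q=0$, a matching local lower bound in spectral norm is reported in [4]. Our Theorem 2 shows that, for $(\epsilon,\delta)$-privacy on the sphere, no such lower bound holds for large $s$.

Kumar et al. [5] and Zhang [6] study the central model with errors measured relative to a sub-Gaussian scale, where the cost is polynomial in the dimension $p$. Without sparsity, the projection mechanism [7] and the method of Dong et al. [8] give central Frobenius error about $p^{1/4}/\sqrt{n\epsilon}$. Yang et al. [9] denoise low-rank matrices supported on one small submatrix, a different structure from row sparsity.

Our contributions are the following.

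(i) We give a post-processing with spectral error $\min\{s\lambda^{1-q},(s\lambda^{2-2q})^{3/(8-5q)}\}$ and Frobenius error $(s\lambda^{2-2q})^{1/(4-2q)}$, plus $n^{-1/2}$ (Theorems 1 and 2).

(ii) Up to logarithms, and in high dimension, no private mechanism has a better Frobenius rate or a larger range of spectral consistency (Theorem 3).

(iii) In the local model, thresholding is the best post-processing in spectral norm, up to logarithms, exactly when $s\lesssim\lambda^{q-2/5}$. This holds within the moment class of [3] (Theorems 2 and 4).

**Table 1.** Worst-case errors in the local model for $q=0$, $s\le n$, fixed $\epsilon$ and large $p$, with logarithms omitted.

| Loss | Thresholding (at least) | Algorithm 2 | Lower bound |
|---|---|---|---|
| Spectral, $s\le n^{1/5}$ | $s/\sqrt n$ | $s/\sqrt n$ | $s/\sqrt n$ (any post-processing) |
| Spectral, $s\ge n^{1/5}$ | $\min\{s/\sqrt n,1\}$ | $(s/n)^{3/8}$ | $n^{-3/10}+(s/n)^{2/5}$ (any post-processing) |
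| Frobenius | $\min\{s^2/n,1\}^{1/4}$ | $(s/n)^{1/4}$ | $(s/n)^{1/4}$ (any protocol) |

Several ideas in the proofs come from elsewhere. Golovnev et al. [10] count sparse low-rank matrices by describing them through a few rows and columns. Our main tool, Lemma A2, is an approximate version of that description, obtained by row and column sampling as in [11,12]. Cai and Wu [13] show, for a detection problem, that a sparse matrix of large spectral norm has either a large Frobenius norm or a small submatrix of large norm. We use a similar dichotomy, and our prior in Theorem 4 is related to those of [1,13]. Theorem 3 applies the fingerprinting method [14,15], together with standard local-privacy arguments [16,17].

### 1.2. Notations

For a matrix $A$, the spectral, Frobenius and nuclear norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The orthogonal projector onto the column space of $U$ is $P_U$, and $\Pi_J$ is the projector onto the coordinates in $J$. We set $0^0=0$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Throughout, $p\ge3$, $0\le q<1$, $s\ge2$, $0<\epsilon<1$ and $0<\delta\le1/3$.

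### 1.3. Organization of this Paper

Section 2 describes the model. Section 3 gives the estimators and their error bounds, and Section 4 gives lower bounds. Section 5 lists what remains open. The theorems are proved in Appendix A.

## 2. Preliminaries

### 2.1. Sparse Covariance Estimation

We observe independent copies $X_1,\dots,X_n$ of $X\in\mathbb R^p$. Let $\mathcal P_q(s)$ be the set of laws satisfying two conditions.

**Condition (i)** $\mathbb EX=0$ and $\|X\|_2=1$.

**Condition (ii)** The covariance matrix $\Sigma$ belongs to
$$\mathcal D_q(s)=\Big\{\Sigma\succeq0:\ \operatorname{tr}\Sigma=1,\ \max_j\sum_i|\Sigma_{ij}|^q\le s\Big\}.$$

The sample covariance matrix $\hat\Sigma=n^{-1}\sum_tX_tX_t^T$ then satisfies
$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le1/n.\tag{1}$$

**Remark 1.** Li and Wang [3] also require $\Sigma\succ0$ and, for some $\nu>0$,
$$\mathbb E|X^{(i)}|^{4+\nu}\le K\Sigma_{ii}^{2+\nu/2},\qquad\operatorname{Var}(X^{(i)}X^{(j)})\ge\tau_0\Sigma_{ii}\Sigma_{jj},\tag{2}$$
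where $X^{(i)}$ is the $i$th coordinate. We call this smaller class $\mathcal P_q(s;\nu,K,\tau_0)$. Our upper bounds need neither (2) nor their restriction that $p$ be polynomial in $n$.

### 2.2. Differential Privacy: Gaussian Mechanism and Post-Processing Property

**Definition 1** ([18]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-*differentially private* (DP) if $\mathbb P(\mathcal M(x)\in\mathcal O)\le e^\epsilon\mathbb P(\mathcal M(x')\in\mathcal O)+\delta$ for all events $\mathcal O$ and all samples $x,x'$ differing in one observation.

**Definition 2.** In an $(\epsilon,\delta)$-*locally differentially private* (LDP) protocol, the users send one message each, in order. User $t$ applies an $(\epsilon,\delta)$-DP mechanism to $X_t$. That mechanism may depend on public randomness and on earlier messages.

**Lemma 1** ([18], Theorem A.1 and Proposition 2.1). *Adding independent $N(0,2\Delta_2^2\log(1.25/\delta)/\epsilon^2)$ variables to the coordinates of a statistic with $l_2$-sensitivity $\Delta_2$ is $(\epsilon,\delta)$-DP. Any function of an $(\epsilon,\delta)$-DP output is $(\epsilon,\delta)$-DP.*

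Let $\mathcal G(\sigma)$ be the law of a symmetric matrix with independent $N(0,\sigma^2)$ entries on and above the diagonal. In both models the released matrix is $Y=\hat\Sigma+N$ with $N\sim\mathcal G(\sigma)$, where
$$\sigma=2\lambda_0\sqrt{\log(1.25/\delta)},\qquad\lambda_0=\begin{cases}1/(n\epsilon)&\text{in the central model,}\\1/(\sqrt n\,\epsilon)&\text{in the local model.}\end{cases}$$
The rates are expressed through
$$\lambda=\sigma\sqrt{\log p},\qquad\kappa=s\lambda^{2-2q}.$$

**Remark 2.** The spectral bound $s\lambda^{1-q}$ is the true worst-case error of thresholding. Let $\lambda\le1$, $b=\lfloor s\lambda^{-q}\rfloor$, $m=\lceil1/(b\lambda)\rceil$ and $p\ge mb$. Let $X$ be constant on each of $m$ blocks of $b$ coordinates, with independent uniform values $\pm(mb)^{-1/2}$, and zero elsewhere. Its law lies in $\mathcal P_q(s)$, and $|\hat\Sigma_{ij}|\le\lambda$ always.

With probability at least $1-2p^{-5/2}$, thresholding $Y$ at any level of at least $4\lambda$ therefore returns zero. The spectral error is then $1/m\asymp\min\{s\lambda^{1-q},1\}$, and the Frobenius error is $m^{-1/2}$.

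## 3. Two Methods for Privacy Protection

### 3.1. Differentially Private Algorithm

Thresholding compares a candidate with $Y$ one entry at a time. We compare them along more directions.

**Definition 3.** For an integer $k\ge1$, let $\mathcal T_k$ be the set of products $P_UD$, where $U,D\in\mathbb R^{p\times p}$ have at most $k$ nonzero entries each and the entries of $U$ are integers in $[-10p,10p]$. Put
$$\|A\|_{(k)}=\max\{\langle A,W\rangle:W\in\mathcal T_k,\ \|W\|_F\le1\},\qquad\Phi(A)=\max_{1\le k\le p^2}\big(\|A\|_{(k)}-9\lambda\sqrt k\big)_+.$$

**Algorithm 1** (central model)

1. Release $Y=\hat\Sigma+N$ with $N\sim\mathcal G(\sigma)$.
2. Return a minimizer $\Sigma^\star$ of $\Phi(Y-Z)$ over $Z\in\mathcal D_q(s)$.

**Remark 3.** The upper triangle of $xx^T$ has sensitivity $\sqrt2$ on the sphere, so Algorithm 1 is $(\epsilon,\delta)$-DP by Lemma 1. Its first step is that of [3]. A minimizer exists because $\Phi$ is continuous and $\mathcal D_q(s)$ is compact.

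**Theorem 1.** *Let $\kappa\le1$. For every law in $\mathcal P_q(s)$, the output of Algorithm 1 satisfies*
$$\begin{aligned}(i)\quad&\mathbb E\|\Sigma^\star-\Sigma\|_2\lesssim n^{-1/2}+\min\big\{s\lambda^{1-q},\ \kappa^{3/(8-5q)}\big\};\\(ii)\quad&\mathbb E\|\Sigma^\star-\Sigma\|_F\lesssim n^{-1/2}+\min\big\{\sqrt{ps}\,\lambda^{1-q/2},\ \kappa^{1/(4-2q)}\big\}.\end{aligned}$$

**Remark 4.** The first term in each minimum is the privacy term of [3], and the second is new. For $q=0$, the second term in (ii) is $s^{1/4}/\sqrt{n\epsilon}$ up to logarithms. Thus the row sparsity replaces the dimension in the bound of [7,8], although the support is unknown and may involve every coordinate.

### 3.2. Locally Differentially Private Algorithm

**Algorithm 2** (local model)

1. User $t$ sends $X_tX_t^T+N_t$, where the $N_t\sim\mathcal G(\sqrt n\,\sigma)$ are independent.
2. Let $Y$ be the average of the messages.
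3. Return a minimizer $\Sigma^\star$ of $\Phi(Y-Z)$ over $Z\in\mathcal D_q(s)$.

Algorithm 2 is $(\epsilon,\delta)$-LDP by Lemma 1. Its messages are those of [2,3], with the variance doubled to match the sensitivity $\sqrt2$.

**Theorem 2.** *Let $\kappa\le1$. For every law in $\mathcal P_q(s)$, the output of Algorithm 2 satisfies*
$$\begin{aligned}(i)\quad&\mathbb E\|\Sigma^\star-\Sigma\|_2\lesssim\min\big\{s\lambda^{1-q},\ \kappa^{3/(8-5q)}\big\};\\(ii)\quad&\mathbb E\|\Sigma^\star-\Sigma\|_F\lesssim\min\big\{\sqrt{ps}\,\lambda^{1-q/2},\ \kappa^{1/(4-2q)}\big\}.\end{aligned}$$

**Remark 5.** The two terms in (i) both equal $\lambda^{3/5}$ at
$$s_*=\lambda^{q-2/5}.$$
For $s>s_*$, the bound improves on $s\lambda^{1-q}$ by the factor $(s/s_*)^{5(1-q)/(8-5q)}$. If $q>2/5$, this gain is polynomial in $1/\lambda$ even for bounded $s$.

## 4. Lower Bounds

### 4.1. Arbitrary Mechanisms

**Theorem 3.** *In either model, put $\alpha_0=\min\{s\lambda_0^{2-2q},1\}^{1/(2-q)}$. Suppose that $\lambda_0\le1/2$, $\delta\le1/(100n)$ and $p\ge2001\,\alpha_0/\lambda_0^2$. Then every $(\epsilon,\delta)$-DP, respectively $(\epsilon,\delta)$-LDP, estimator $F$ satisfies*
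$$\sup_{\mathcal P_q(s)}\mathbb E\|F-\Sigma\|_F\gtrsim n^{-1/2}+\sqrt{\alpha_0},\qquad\sup_{\mathcal P_q(s)}\mathbb E\|F-\Sigma\|_2\gtrsim n^{-1/2}+\alpha_0.$$

**Remark 6.** In this regime, the Frobenius bounds of Theorems 1 and 2 are minimax within a factor $(\log p\,\log\delta^{-1})^{1/4}$. Spectral consistency requires $s\lambda_0^{2-2q}\to0$, and our estimators are consistent once $s\lambda^{2-2q}\to0$. Thresholding needs $s\lambda^{1-q}\to0$, so changing the post-processing squares the admissible sparsity.

### 4.2. Arbitrary Post-Processing

**Theorem 4.** *For every $\nu>0$ there are $K$ and $p_0$ with the following property. Let $p\ge p_0$, $p\ge n\log^6p$ and $\kappa\le1$. Then every function $F$ of the matrix $Y$ in Algorithm 2 satisfies*
$$\sup_{\mathcal P_q(s;\nu,K,1/600)}\mathbb E\|F(Y)-\Sigma\|_2\gtrsim(\log p)^{-12}\min\big\{s\lambda^{1-q},\ \lambda^{3/5}+\kappa^{2/(5-3q)}\big\}.$$

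**Remark 7.** For $s\le s_*$ the minimum is $s\lambda^{1-q}$, so no post-processing beats thresholding by more than logarithms. Together with Remark 5, this identifies $s_*$ as the boundary asked for in Section 1. For $q<2/5$, the bounds match at $s=s_*$, so the exponent $3/(8-5q)$ in Theorem 2 cannot be increased.

## 5. Discussion

We have found where thresholding stops being the best post-processing in the local model. In both models we have also found the minimax Frobenius rate and the range of spectral consistency. All three statements hold in high dimension and up to logarithms.

Two points remain open. First, for $s>s_*$ we do not have the exact spectral rate of the best post-processing. The exponents $3/(8-5q)$ and $2/(5-3q)$ in our upper and lower bounds differ by less than $0.03$. Theorem 4 also does not cover other mechanisms. Second, our estimator uses $s$ and $q$ and involves an exhaustive search. We do not know whether any of the gain can be obtained from $Y$ in polynomial time.

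## Appendix A

Theorems 1 and 2 rest on three lemmas.

**Lemma A1.** *Let $A\in\mathbb R^{p\times p}$ and $J\subseteq\{1,\dots,p\}$.*

*(a) $\|A\Pi_J\|_{(k)}\le\|A\|_{(k)}\le\|A\|_F$.*

*(b) If $B$ keeps $k$ entries of $A$ and is zero elsewhere, then $\|B\|_F\le\|A\|_{(k)}$.*

*(c) If $|J|\le k$, then $0.9\,\|\Pi_JA\Pi_J\|_2\le\|A\|_{(k)}$.*

*(d) If $N\sim\mathcal G(\sigma)$, then $\mathbb E\Phi(N)\le\sigma$.*

**Proof.** (a) The set $\mathcal T_k$ is closed under $W\mapsto W\Pi_J$, and this map does not increase $\|W\|_F$.

(b) Take $D=B$, and let $U$ be the diagonal indicator of the nonzero rows of $B$. Then $B=P_UD\in\mathcal T_k$ and $\langle A,B\rangle=\|B\|_F^2$.

(c) Let $x,y$ be leading unit singular vectors of $\Pi_JA\Pi_J$, supported in $J$. Round the entries of $x$ towards zero to multiples of $1/(10p)$. The result $x'$ has $\|x'\|_2\le1$ and $\|x-x'\|_2\le0.1$, so $x'^TAy\ge0.9\|\Pi_JA\Pi_J\|_2$. Moreover $x'y^T\in\mathcal T_k$: let $U$ have the single nonzero column $10px'$, and let $D$ be a multiple of $e_iy^T$ with $x_i'\ne0$.

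(d) Fixing $U$ and the support of $D$ gives a linear space of dimension at most $k$. So $\mathcal T_k$ is a union of at most $(21p^3)^kp^{2k}\le p^{8k}$ such spaces. We have $\operatorname{Var}\langle N,W\rangle\le2\sigma^2\|W\|_F^2$. By Gaussian concentration, the projection of $N$ onto one of these spaces has norm at most
$$\sqrt2\,\sigma\big(\sqrt k+\sqrt{22k\log p}\big)\le9\lambda\sqrt k$$
except with probability $p^{-11k}$. Summing over the spaces and over $k$ gives $\mathbb P(\Phi(N)>0)\le2p^{-3}$. Since $\Phi(N)\le\|N\|_F$, Cauchy–Schwarz gives $\mathbb E\Phi(N)\le p\sigma\sqrt{2p^{-3}}\le\sigma$. □

The next lemma says that a matrix which is nearly of rank $r$, and nearly has $t$-sparse rows and columns, is detected at order $k\asymp rt$. The dimension plays no role.

**Lemma A2.** *Let $r,t\ge1$ be integers, and let $B$ have at most $t$ nonzero entries in each row and column. Then every $A\in\mathbb R^{p\times p}$ satisfies*
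$$\|A\|_F\le20\|A-B\|_F+\frac{20\|A\|_*}{\sqrt r}+2\|A\|_{(10^4rt)}.$$

**Proof.** We use a sampling fact twice. Let $P$ be an orthogonal projector of rank $\rho\ge1$, let $M$ be a matrix, and let $\ell\ge1$ be an integer. Then some diagonal matrix $S$ with at most $\ell$ nonzero entries satisfies
$$\|PSM-PM\|_F^2\le(\rho/\ell)\|M\|_F^2.\tag{A1}$$
Indeed, draw $i$ with probability $\pi_i=P_{ii}/\rho$. The matrix $Pe_ie_i^TM/\pi_i$ has mean $PM$, and its expected squared Frobenius norm is at most $\rho\|M\|_F^2$. Averaging $\ell$ independent copies proves (A1).

We may assume that $\|A-B\|_F+\|A\|_*/\sqrt r<\|A\|_F/20$. Scale so that $\|B\|_F=1$, which gives $1/1.05\le\|A\|_F\le1/0.95$. Let $Q$ project onto the leading $\min\{r,p\}$ right singular vectors of $A$. Each remaining singular value is at most $\|A\|_*/r$, so $\|A-AQ\|_F\le\|A\|_*/\sqrt r$. Hence $\|B-BQ\|_F\le0.1$.

*Choice of columns.* Round the entries of $B$ towards zero to multiples of $1/(10p)$, obtaining $B'$ with $\|B-B'\|_F\le0.1$. By (A1), transposed, there is a diagonal $S_1$ with at most $100r$ nonzero entries and $\|B'S_1Q-B'Q\|_F\le0.1$. Thus $\|B-B'S_1Q\|_F\le0.3$.

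Let $U$ be $10pB'$ with the columns not selected by $S_1$ set to zero. It has at most $100rt$ nonzero entries, all integers in $[-10p,10p]$, and rank at most $100r$. Its column space contains that of $B'S_1Q$, so $\|B-P_UB\|_F\le0.3$.

*Choice of rows.* By (A1) there is a diagonal $S_2$ with at most $10^4r$ nonzero entries and $\|P_US_2B-P_UB\|_F\le0.1$. Then $W=P_US_2B$ belongs to $\mathcal T_{10^4rt}$, and
$$\|W-A\|_F\le0.4+\|A\|_F/20\le\|A\|_F/2.$$
Expanding the square gives $2\langle A,W\rangle\ge\frac34\|A\|_F^2+\|W\|_F^2\ge\sqrt3\|A\|_F\|W\|_F$. Hence $\|A\|_F\le2\|A\|_{(10^4rt)}$. □

**Lemma A3.** *Let $\kappa\le1$ and $\zeta\ge0$. Suppose that a symmetric matrix $\Delta$ satisfies*
$$\|\Delta\|_*\le2,\qquad\max_j\sum_i|\Delta_{ij}|^q\le2s,\qquad\|\Delta\|_{(k)}\le18\lambda\sqrt k+2\zeta\quad\text{for all }k\ge1.$$
*Then*
$$\|\Delta\|_2\lesssim\zeta+\min\{s\lambda^{1-q},\kappa^{3/(8-5q)}\},\qquad\|\Delta\|_F\lesssim\zeta+\min\{\sqrt{ps}\,\lambda^{1-q/2},\kappa^{1/(4-2q)}\}.$$

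**Proof.** For $u>0$, write $\Delta=B+R$, where $B$ keeps the entries larger than $u$ in absolute value. Each row and column of $B$ has at most $2su^{-q}$ nonzero entries. Each column of the symmetric matrix $R$ has $l_1$ norm at most $2su^{1-q}$, so
$$\|R\|_2\le2su^{1-q},\qquad\max_j\|Re_j\|_2^2\le2su^{2-q}.\tag{A2}$$

*Step 1: the first terms.* Take $u=36\lambda$. If $B$ has $k\ge1$ nonzero entries, then Lemma A1(b) gives $\|B\|_F\le18\lambda\sqrt k+2\zeta\le\|B\|_F/2+2\zeta$. Thus $\|B\|_F\le4\zeta$, and (A2) gives the first term in each minimum.

For the remaining steps, given $\alpha\in(0,1]$, choose $u$ with $su^{1-q}=\alpha$. Put $T=su^{-q}\ge1$ and $t=\lfloor2T\rfloor$. Then $B$ has at most $t$ nonzero entries per row and column, and
$$\|R\|_2\le2\alpha,\qquad\max_j\|Re_j\|_2^2\le2\alpha^2/T,\qquad T\lambda^2=(\kappa\alpha^{-q})^{1/(1-q)}.\tag{A3}$$

*Step 2: the Frobenius norm.* Take $\alpha=\kappa^{1/(2-q)}$, so that $T\lambda^2=\alpha^2$. We have
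$$\|R\|_F^2=\langle R,\Delta\rangle\le\|R\|_2\|\Delta\|_*\le4\alpha.$$
With $r=\lceil1/\alpha\rceil$ we also have $\lambda^2rt\le4\alpha$. Lemma A2 now gives $\|\Delta\|_F\lesssim\sqrt\alpha+\zeta$.

*Step 3: the spectral norm.* Take $\alpha=\kappa^{3/(8-5q)}$, so that $T\lambda^2=\alpha^{8/3}$. Put $d=\lceil T\alpha^{-2/3}\rceil$ and $r=\lceil\alpha^{-4/3}\rceil$. Then $\lambda^2d\le2\alpha^2$ and $\lambda^2rt\le4\alpha^{4/3}$.

Let $J$ index the $\min\{d,p\}$ columns of $B$ with the largest norms. By (A3), $\|R\Pi_J\|_F^2\le4\alpha^{4/3}$. Apply Lemma A2 to $\Delta\Pi_J$ and $B\Pi_J$, and use Lemma A1(a). This gives
$$\|B\Pi_J\|_F\le\|\Delta\Pi_J\|_F\lesssim\alpha^{2/3}+\zeta.$$

Every column of $B$ outside $J$ has squared norm at most $\|B\Pi_J\|_F^2/d$. A matrix $M$ with at most $t$ nonzero entries per row satisfies $\|M\|_2^2\le t\max_j\|Me_j\|_2^2$, by Cauchy–Schwarz in each row. Since $t/d\le2\alpha^{2/3}$, we obtain
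$$\|\Delta\Pi_{J^c}\|_2\le\|R\|_2+\sqrt{t/d}\,\|B\Pi_J\|_F\lesssim\alpha+\zeta.$$
By symmetry, the same bound holds for $\Pi_{J^c}\Delta\Pi_J$. Lemma A1(c) gives $\|\Pi_J\Delta\Pi_J\|_2\lesssim\lambda\sqrt d+\zeta\lesssim\alpha+\zeta$. These three matrices sum to $\Delta$. □

**Proof of Theorems 1 and 2.** Put $\zeta=\|\hat\Sigma-\Sigma\|_F+\Phi(N)$. By minimality and Lemma A1(a),
$$\Phi(Y-\Sigma^\star)\le\Phi(Y-\Sigma)\le\zeta.$$
So $\Delta=\Sigma^\star-\Sigma$ satisfies $\|\Delta\|_{(k)}\le18\lambda\sqrt k+2\zeta$ for $k\le p^2$. The inequality extends to larger $k$, because $\|\Delta\|_{(k)}=\|\Delta\|_F$ for $k\ge p^2$. The other hypotheses of Lemma A3 hold because $\Sigma^\star,\Sigma\in\mathcal D_q(s)$.

By (1) and Lemma A1(d), $\mathbb E\zeta\le n^{-1/2}+\lambda$. Since $\kappa\le1$ implies $\lambda\le1$, every term in the two minima is at least $\lambda$. Taking expectations in Lemma A3 proves Theorem 1. In the local model $n^{-1/2}\le\lambda$, which proves Theorem 2. □

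**Proof of Theorem 3.** The term $n^{-1/2}$ is the usual lower bound for a Bernoulli parameter, applied to symmetric laws on $\{\pm e_1,\pm e_2\}$.

*Step 1: a family of laws.* Put $T=\alpha_0^2/\lambda_0^2\ge2$, $b=\lfloor T/2\rfloor\ge T/4$ and $m=\lceil2000/\alpha_0\rceil$. Then
$$2mb\le p,\qquad(2b)^{1-q}m^{-q}\le T^{1-q}\alpha_0^q\le s,\qquad\sqrt b/\lambda_0\le mb/1000.\tag{A4}$$
Draw $\mu$ uniformly from $[-1,1]^{m\times b}$, and fix $m$ disjoint blocks of $2b$ coordinates. Given $\mu$, choose a uniform block $I$ and independent signs $\xi_1,\dots,\xi_b$ with means $\mu_{I1},\dots,\mu_{Ib}$. Let $X$ equal $\pm(\mathbf 1,\xi)/\sqrt{2b}$ on block $I$, with a uniform overall sign, and zero elsewhere. Each row of $\Sigma$ has at most $2b$ nonzero entries, of size at most $1/(2mb)$. By (A4), the law lies in $\mathcal P_q(s)$.

Let $a_i$ equal $(\mathbf 1,0)/\sqrt b$ on block $i$ and zero elsewhere. On the second half of that block, $2m\sqrt b\,\Sigma a_i$ equals row $i$ of $\mu$. Define $f\in[-1,1]^{m\times b}$ in the same way from $F$, clipping the entries to $[-1,1]$. Then
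$$\|f-\mu\|_F\le2m\sqrt b\,\min\{\|F-\Sigma\|_F,\ \sqrt m\,\|F-\Sigma\|_2\}.$$
It suffices to prove
$$\mathbb E\|f-\mu\|_F^2\ge mb/6.\tag{A5}$$
Indeed, $\|f-\mu\|_F\le2\sqrt{mb}$, so (A5) gives $\mathbb E\|f-\mu\|_F\ge\sqrt{mb}/12$. The two risks are then at least $1/(24\sqrt m)$ and $1/(24m)$.

*Step 2: the fingerprinting identity.* For observation $t$, let $G_t\in\mathbb R^{m\times b}$ have entries $\xi_l-\mu_{Il}$ in row $I$ and zeros elsewhere. Differentiating the likelihood gives
$$\sum_t\mathbb E[f_{il}(G_t)_{il}\mid\mu]=(1-\mu_{il}^2)\frac{\partial}{\partial\mu_{il}}\mathbb E[f_{il}\mid\mu].$$
Integration by parts yields $\sum_t\mathbb E\langle f,G_t\rangle=2\mathbb E\langle f,\mu\rangle$. Hence
$$\mathbb E\|f-\mu\|_F^2\ge mb/3-\sum_t\mathbb E\langle f,G_t\rangle.\tag{A6}$$

*Step 3: the central model.* Let $f'$ be computed after replacing $X_t$ by an independent copy. Put $V=\langle f,G_t\rangle$ and $V'=\langle f',G_t\rangle$. Both are bounded by $2b$, while $\mathbb EV'=0$ and $\mathbb EV'^2\le b$. Privacy gives
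$$\mathbb EV_+\le e^\epsilon\mathbb EV_+'+2b\delta,\qquad\mathbb EV_-\ge e^{-\epsilon}\mathbb EV_-'-2b\delta.$$
Thus $\mathbb EV\le2\epsilon\sqrt b+4b\delta$. By (A4), the sum in (A6) is at most $0.042\,mb$, which proves (A5).

*Step 4: the local model.* Condition on the public randomness. We first remove $\delta$. For each user and history, let $\varphi_x$ be the density of the message given the input $x$, and fix an input $x_0$. Clip $\varphi_x$ to $[e^{-\epsilon}\varphi_{x_0},e^\epsilon\varphi_{x_0}]$ and renormalize.

Clipping adds mass at most $\delta$ and removes mass at most $\delta$, so the new law is within $2\delta$ of the old in total variation. Its densities for different inputs have ratio at most $e^{4\epsilon}$. This change of protocol alters the left side of (A5) by at most $4mb\cdot2n\delta\le0.08\,mb$.

In the new protocol, let $\eta_t$ be the conditional mean of $G_t$ given $\mu$ and all messages. It depends only on $\mu$ and the first $t$ messages, and the $\eta_t$ are martingale differences. The posterior density of $X_t$, relative to its law given $\mu$, is within $e^{4\epsilon}-1\le54\epsilon$ of one. Also $\mathbb E[G_t\mid\mu]=0$ and $\mathbb E[\langle W,G_t\rangle^2\mid\mu]\le\|W\|_F^2/m$ for every $W$. Therefore $\|\eta_t\|_F\le54\epsilon/\sqrt m$, and
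$$\sum_t\mathbb E\langle f,G_t\rangle=\mathbb E\Big\langle f,\sum_t\eta_t\Big\rangle\le\sqrt{mb}\cdot54\epsilon\sqrt{n/m}\le0.054\,mb.$$
Since $1/3-0.054-0.08>1/6$, (A5) follows. □

For Theorem 4, we first show that the moment conditions (2) can be met.

**Lemma A4.** *For each $\nu>0$ there is $K$ such that, for large $p$, the following holds. Every $\Sigma\in\mathcal D_q(s)$ with $\Sigma\succeq I/(2p)$ and $\|\Sigma\|_F\le0.6$ is the covariance matrix of a law in $\mathcal P_q(s;\nu,K,1/600)$.*

**Proof.** Let $\gamma\sim N(0,\Sigma)$, and define the law of $X$ by $\mathbb E\phi(X)=\mathbb E[\|\gamma\|_2^2\,\phi(\gamma/\|\gamma\|_2)]$. This is a symmetric law on the sphere with covariance $\Sigma$. For $r=4+\nu$,
$$\mathbb E|X^{(i)}|^r\le(\mathbb E|\gamma_i|^{2r})^{1/2}(\mathbb E\|\gamma\|_2^{4-2r})^{1/2}.$$
The last factor is bounded in terms of $r$ for $p\ge4r$, because $\|\gamma\|_2^2$ dominates $\chi_p^2/(2p)$. This proves the first part of (2).

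Put $V=\gamma_i\gamma_j-\Sigma_{ij}\|\gamma\|_2^2$. Gaussian hypercontractivity gives $\mathbb EV^4\le81(\mathbb EV^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,
$$\operatorname{Var}(X^{(i)}X^{(j)})=\mathbb E[V^2/\|\gamma\|_2^2]\ge(\mathbb E|V|)^2\ge\mathbb EV^2/81.$$
Finally,
$$(\mathbb EV^2)^{1/2}\ge(\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2)^{1/2}-\sqrt2\,|\Sigma_{ij}|\,\|\Sigma\|_F\ge0.4\,(\Sigma_{ii}\Sigma_{jj})^{1/2}.\qquad\square$$

From now on $L=\log p$, and $o(1)$ refers to $p\to\infty$, uniformly in the other parameters. Put $Y^0=\Sigma+N$. In the local model, convexity and (1) bound the Kullback–Leibler divergence of $Y$ from $Y^0$ by $1/(2n\sigma^2)\le1/8$. Pinsker's inequality gives
$$\mathrm{TV}(Y,Y^0)\le1/4.\tag{A7}$$

**Lemma A5.** *Let $p$ be large, let $g,h\ge L^2$ be integers with $d=gh^2\le p$, and let $a>0$ satisfy*
$$a\le\frac{\sigma}{L\sqrt g},\qquad4gha^q\le s,\qquad2ad\min\{h,Lg\sqrt h\}\le1.\tag{A8}$$
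*Then the supremum in Theorem 4 is at least $agh/16$.*

**Proof.** *Step 1: the prior.* Give each $j\le d$ a uniform sign $\omega_j$ and a uniform label $z_j\in\{1,\dots,h^2\}^h$, all independent. For each $l\le h$, the values $z_{jl}$ partition $\{1,\dots,d\}$ into $h^2$ classes of mean size $g$. Let $A_l$ be the adjacency matrix, with zero diagonal, that joins indices in the same class. Put $A=\sum_lA_l$, $H_{ij}=a\omega_i\omega_jA_{ij}$ and
$$\Sigma=\frac{I_p}{2p}+\Big(\frac{I_d}{2d}+H\Big)\oplus0.$$

By Chernoff's bound, all classes have size at most $2g$, except with probability $h^3e^{-g/3}=o(1)$. We next use the matrix Hoeffding inequality ([19], Theorem 1.3). It states that a sum of $h$ independent centered symmetric $d\times d$ matrices, each of norm at most $\rho$, has norm above $x$ with probability at most $2de^{-x^2/(8h\rho^2)}$.

Replace $A_l$ by zero when one of its classes exceeds $2g$, and apply the inequality with $\rho=4g$ and $x=16g\sqrt{hL}$. The truncation changes the mean of the sum by at most $dh^3e^{-g/3}=o(1)$ in norm. Since $\mathbb EA=(\mathbf 1\mathbf 1^T-I)/h$, with probability $1-o(1)$ all classes have size at most $2g$ and
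$$\|A-\mathbf 1\mathbf 1^T/h\|_2\le17g\sqrt{hL}.\tag{A9}$$
Call this event $E$.

We always have $A\succeq-hI$, because $A_l+I\succeq0$. On $E$, (A9) also gives $A\succeq-Lg\sqrt h\,I$. By (A8), the matrix $I_d/(2d)+H$ is then positive semidefinite with trace $1/2$. Hence $\Sigma\succeq I/(2p)$ and $\|\Sigma\|_F\le0.6$. The entries of $A$ are nonnegative integers with row sums at most $2gh$, so $\sum_i|\Sigma_{ij}|^q\le1+2gha^q\le s$. Thus Lemma A4 applies on $E$.

*Step 2: the signs are hidden.* We show that the mutual information $\mathcal I(\omega;Y^0)$ is $o(d)$. By independence and the chain rule,
$$\mathcal I(\omega;Y^0)\le\sum_j\mathcal I(\omega_j;Y^0\mid\omega_{-j},z_{-j}).$$
Fix $j$, $\omega_{-j}$ and $z_{-j}$. We may assume that the classes formed by $z_{-j}$ have size at most $2g$, as this fails with probability $o(1)$. Only row $j$ of $Y^0$ is informative. After the known signs are removed, it has law
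$$N(\omega_ja\,w(z_j),\sigma^2I),\qquad w_i(z)=\#\{l:z_l=z_{il}\}\quad(i\le d,\ i\ne j).$$

Call a label $z$ *good* if $\max_iw_i(z)\le L$. For uniform $z$, each $w_i(z)$ is binomial with parameters $h$ and $h^{-2}$. So $z$ is good except with probability $ph^{-L}=o(1)$. For good $z$ and uniform $z'$, write
$$\frac{a^2}{\sigma^2}\langle w(z),w(z')\rangle=\sum_{l=1}^hV_l,\qquad V_l=\frac{a^2}{\sigma^2}\sum_{i\ne j:\,z_{il}=z_l'}w_i(z).$$
The $V_l$ are independent, and $0\le V_l\le2/L$ by (A8). Since $\sum_iw_i(z)\le2gh$, we also have $\mathbb EV_l\le2/(L^2h)$. Using $e^x\le1+2x$ on $[0,1]$ gives $\mathbb E\exp(\sum_lV_l)\le e^{4/L^2}$.

For either value of $\omega_j$, the mixture over good labels therefore has $\chi^2$-divergence from $N(0,\sigma^2I)$ at most $e^{4/L^2}/\mathbb P(\text{good})-1=o(1)$. So the two conditional laws of the row are within $o(1)$ in total variation. The information about a uniform sign is at most this distance times $\log2$. Hence $\mathcal I(\omega;Y^0)=o(d)$.

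*Step 3: an accurate estimate reveals the signs.* On $E$, (A9) and $h\ge L^2$ give $\|H-agh\,\omega\omega^T/d\|_2\le agh/8$. Take the leading $d\times d$ block of $F$, symmetrize it, and subtract the known diagonal of $\Sigma$. Let $x$ be a top unit eigenvector of the result. If $\|F-\Sigma\|_2\le agh/8$, this matrix is within $agh/4$ of $agh\,\omega\omega^T/d$. It follows that $\langle x,\omega\rangle^2\ge d/2$.

For fixed $x$ and uniform $\omega$, the last event has probability at most $2e^{-d/4}$. When $x$ is computed from $Y^0$, Fano's inequality bounds its probability by
$$\frac{\mathcal I(\omega;Y^0)+\log2}{d/4-\log2}=o(1).$$
So some $\Sigma$ in $E$ has $\mathbb P(\|F(Y^0)-\Sigma\|_2>agh/8)\ge3/4$. By (A7), the corresponding probability for $Y$ is at least $1/2$. □

**Proof of Theorem 4.** Put $k=s\lambda^{-q}/L^5$.

Suppose first that $k<1$. Lemma A4 applies to the two matrices
$$\frac{I_p}{2p}+\frac14\begin{pmatrix}1&\pm\sigma\\\pm\sigma&1\end{pmatrix}\oplus0.$$
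Their laws of $Y^0$ are within $1/4$ in total variation, so by (A7) their laws of $Y$ are within $3/4$. The two-point method gives risk $\gtrsim\sigma\ge L^{-6}s\lambda^{1-q}$.

Now let $k\ge1$. Suppose that real numbers $g_0,h_0\ge1$ satisfy
$$g_0^{1-q/2}h_0\le k,\qquad\lambda\sqrt{g_0}\,h_0^2\min\{h_0,g_0\sqrt{h_0}\}\le1.\tag{A10}$$
Take $g=\lceil L^2g_0\rceil$, $h=\lceil L^2h_0\rceil$ and $a=\lambda L^{-11}g_0^{-1/2}$. For large $p$, the first condition in (A8) is immediate. The left sides of the other two are at most $16s/L$ and $48/L$. Also $d\le8L^6g_0h_0^2\le8L^6\lambda^{-2}\le2nL^5\le p$. Lemma A5 therefore gives risk at least
$$L^{-7}\lambda\sqrt{g_0}\,h_0/16.$$

The choice $g_0=1$, $h_0=\min\{k,\lambda^{-2/5}\}$ satisfies (A10). It gives risk $\gtrsim L^{-12}s\lambda^{1-q}$ if $k\le\lambda^{-2/5}$, which settles that case. If $k>\lambda^{-2/5}$, it gives risk $\gtrsim L^{-7}\lambda^{3/5}$.

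In the latter case, we also take
$$h_0=(L^5/\kappa)^{1/(5-3q)},\qquad g_0=(\lambda h_0^3)^{-2}.$$
Here $h_0\ge1$ because $\kappa\le1$, and $g_0\ge1$ because $k\ge\lambda^{-1/3}$. Since $g_0^{1-q/2}h_0=k$ and $\lambda\sqrt{g_0}\,h_0^3=1$, (A10) holds. The risk is then $\gtrsim L^{-7}h_0^{-2}\ge L^{-12}\kappa^{2/(5-3q)}$. Averaging the last two lower bounds completes the proof. □
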